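# Sharp Thresholds for Regret to Imply Stability without Exponential Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regret of a linear time-varying state feedback is known to imply asymptotic stability if the plant is exponentially stabilizable and the closed loop is invertible and not chaotic. We determine how far these hypotheses can be weakened. Regret is measured at every horizon against the best input in hindsight, under bounded adversarial disturbances. Stage costs have quadratic upper and lower bounds, and either the gains are bounded or the input is penalized. For costs with uniformly Lipschitz gradients, regret $O(T^{4/3})$ implies asymptotic stability on every plant whose state and input can be steered to zero, however slowly. This fails for $T^{4/3}\omega_T$ whenever $\omega_T\to\infty$. For general costs, linear regret implies asymptotic stability if the plant can be steered to zero at rate $o(t^{-1/6})$. This fails at rate $O(t^{-1/6})$: on a planar plant with a convex cost, linear regret is attainable, yet the least regret of a stabilizing linear state feedback is of order $T^{7/3}$.

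## 1. Introduction

A regret bound compares a controller with a benchmark, whereas stability is a property of the controller's own trajectories. To pass from the first to the second, one must know that the plant can be made to behave well. For a time-invariant linear plant there is little to choose between the possible hypotheses, since a plant that can be stabilized at all can be stabilized exponentially. A time-varying plant may admit only slow convergence. The benchmark then has a large cost, and it is not evident that staying close to it says anything about stability.

Regret guarantees for linear time-varying (LTV) systems are developed in (Gradu et al., 2020; Minasyan et al., 2021). Nonhoff and Müller (2023) relate bounded dynamic regret to asymptotic stability for undisturbed nonlinear systems. In adaptive control, regret and stability of particular algorithms are analysed together in (Renganathan et al., 2023; Karapetyan et al., 2024). Ho (2026) shows for an unknown scalar plant that slowly growing regret does not bound the peak of the state. The links between stabilizability, controllability and finite optimal cost of LTV systems are studied, without regret, in (Anderson et al., 2013).

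The closest work is (Karapetyan et al., 2023). Their Theorem 3.3 states that linear regret of a linear state feedback under adversarial disturbances implies asymptotic stability. It assumes that the plant is exponentially stabilizable, that the closed-loop matrices are invertible, and that the norm of the transition matrix either has a limit or stays between two positive constants. Exponential stabilizability makes the benchmark cost linear in $T$, which turns the regret bound into a cost bound. This step is not available for the plants considered here, whose benchmark cost can be of order $T^3$.

We remove all three assumptions. For linear state feedback with bounded gains or a penalized input, and for costs with quadratic bounds, we show the following.

(a) For general costs, linear regret implies asymptotic stability if state and input can be steered to zero at rate $o(t^{-1/6})$. The rate $O(t^{-1/6})$ does not suffice, even for a convex cost.

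(b) For costs with uniformly Lipschitz gradients, no rate is needed, and the regret may be as large as $O(T^{4/3})$. This order cannot be multiplied by any factor tending to infinity, even for the cost $\|x\|^2+\|u\|^2$.

(c) At the critical rate in (a), the two objectives can conflict. On an explicit plant, linear regret and asymptotic stability are each attainable, but no stabilizing linear state feedback has regret $o(T^{7/3})$. The order $T^{7/3}$ is attained.

Statements (a) and (b) follow from sharp bounds that cover every regret exponent below three. Three ideas are borrowed. Driving a system along one of its own free trajectories is classical in the theory going back to Perron (1930), and is also used by Karapetyan et al. (2023). Cut-offs and truncation at levels are standard in the regularity theory of variational problems; see (Giaquinta and Giusti, 1982).

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbb N=\{0,1,\dots\}$, and $a_+=\max\{a,0\}$. Time intervals are sets of integers. For a sequence $z$, let $|z|_I=(\sum_{t\in I}\|z_t\|^2)^{1/2}$ and $|z|_T=|z|_{[0,T]}$. Products of sequences are pointwise.

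## 2. Problem Setup

### 2.1 Preliminaries

The plant and the cost are
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad J_T(z)=\sum_{t=0}^Tc_t(z_t),\tag{1}$$
where $z_t=(x_t,u_t)\in\mathbb R^{n+m}$. The matrices $A_t$ and $B_t$ are arbitrary.

**Linear Policies:** A policy is $\mu_t(x)=-K_tx$. Its gains may depend on the plant and the costs, but not on the trajectory or the horizon. Let $\Phi(t,t_0)$ be the transition matrix of $A_t-B_tK_t$. The closed loop is *asymptotically stable* if $\Phi(t,t_0)\to0$ as $t\to\infty$ for every $t_0$.

**Benchmark Controller:** The benchmark chooses $u_0,\dots,u_T$ knowing $x_0$ and $w$. With $z^\mu$ the trajectory of the policy, the worst-case regret is
$$\mathcal R_T(\mu)=\sup_{\|x_0\|\le1,\ \|w_t\|\le1}\Big[J_T(z^\mu)-\inf_{u_0,\dots,u_T}J_T(z)\Big].$$
The unit radii are a normalization. For radii $X$ and $W$, replace $c_t(z)$ by $c_t(\theta z)/\theta^2$ with $\theta=\min\{X,W\}$, which preserves the assumptions below.

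**Definition 2.1.** A sequence $\rho$ is *subcubic* if it is nondecreasing, $\rho_T\ge1$, and $\rho_T=O(T^\alpha)$ for some $\alpha<3$. It is a *regret bound* for $\mu$ if $\mathcal R_T(\mu)\le\rho_T$ for all $T$. The regret is *linear* if $\mathcal R_T(\mu)=O(T)$.

**Definition 2.2.** The plant is *asymptotically controllable* if, from every initial time and state, some input produces a trajectory $\psi_t=(x_t,u_t)$ of (1) with $w=0$ and $\psi_t\to0$. It is so *at rate* $o(\gamma_t)$, or $O(\gamma_t)$, if $\|\psi_t\|$ can be made of that order.

The input in this definition may be open loop, and no uniformity in the initial time is required.

**Assumption 2.3** (Stage Costs). There are $\underline M,\overline M>0$ such that, for all $t$,
$$0\le c_t(z)\le\overline M\|z\|^2\ \text{ for all }z,\qquad c_t(z)\ge\underline M\|z\|^2\ \text{ whenever }z=(x,-K_tx).$$

Neither convexity nor continuity is assumed. If the gains are bounded, the lower bound follows from the condition $c_t(x,u)\ge\mathrm{const}\cdot\|x\|^2$ of (Karapetyan et al., 2023, Assumption 2.7). If the input is also penalized quadratically, it holds for arbitrary gains.

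The next assumption is used only where stated. It holds for quadratic costs with bounded weights.

**Assumption 2.4** (Smoothness). Each $c_t$ is differentiable, and $\nabla c_t$ is $\Lambda$-Lipschitz with $\Lambda$ independent of $t$.

### 2.2 Trajectories and Their Residuals

Every sequence $z=(x,u)$ is a trajectory of (1) for some initial state and disturbance. These are recorded in its *residual*
$$(Dz)_0=x_0,\qquad(Dz)_t=x_t-A_{t-1}x_{t-1}-B_{t-1}u_{t-1}\quad(t\ge1).$$
Put $d_T(z)=\max_{t\le T}\|(Dz)_t\|$. We call $z$ *undisturbed* if $(Dz)_t=0$ for $t\ge1$. We say that $z$ *follows* $\mu$ on $I$ if $u_t=-K_tx_t$ for $t\in I$. Let $\Pi z$ be the unique sequence that follows $\mu$ on $\mathbb N$ and has the same residual as $z$. If $\psi$ is undisturbed, then $\Pi\psi$ is the free closed-loop response from the same initial state.

Let $\rho$ be a subcubic regret bound. If $z$ follows $\mu$ on $[0,T]$, $d_T(z)\le1$ and $Dz'=Dz$, then
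$$J_t(z)\le J_t(z')+\rho_T\qquad\text{for all }t\le T.\tag{2}$$
Apply this to $\Pi z/d_T(z)$ and $z/d_T(z)$. Under Assumption 2.3 we obtain, for every $z$,
$$\underline M|\Pi z|_T^2\le\overline M|z|_T^2+\rho_T\,d_T(z)^2.\tag{3}$$
If $d_T(z)=0$, the left side vanishes and (3) is trivial.

For an undisturbed $z$ and a scalar sequence $s$ with $s_0=0$, we have $(D(sz))_0=0$ and
$$(D(sz))_t=(s_t-s_{t-1})x_t\qquad(t\ge1).\tag{4}$$
A trajectory can therefore be switched on gradually by a small disturbance.

**Lemma 2.5.** Let $z$ be undisturbed, and let $I=[a,b]$, with $a\ge1$, have $L\ge1$ elements. There is a nondecreasing sequence $\chi$, equal to $0$ before $a$ and to $1$ from $b$ on, such that $d_T(\chi z)\le L^{-3/2}|z|_I$ for all $T$.

*Proof.* If $z_t=0$ for some $t\in I$, let $\chi$ jump from $0$ to $1$ at that time. Otherwise, give $\chi$ the increments $1/(\sigma\|z_t\|)$ for $t\in I$, where $\sigma=\sum_{t\in I}1/\|z_t\|$. By (4), $d_T(\chi z)\le1/\sigma$. Two applications of the Cauchy–Schwarz inequality give $\sigma\ge L^2/\sum_I\|z_t\|\ge L^{3/2}/|z|_I$. ∎

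We call $\chi$ a *ramp* for $z$ on $I$.

## 3. Main Results

We first describe the plants that will turn out to be extremal.

**Example 3.1.** Let $(\gamma_t)_{t\ge1}$ be positive and nonincreasing, with $\gamma_t\to0$ and $\gamma_t=O(\gamma_{2t})$. The state is $x=(p,y)\in\mathbb R^2$, the input is scalar, and
$$p_{t+1}=a_tp_t+w_t^1,\qquad y_{t+1}=f_ty_t+b_t(p_t+u_t)+w_t^2.\tag{5}$$
Set $a_{2\tau-1}=\gamma_{2\tau}/\gamma_\tau$ for $\tau=1,2,4,\dots$, and $a_t=1$ otherwise. Without disturbances, $p_t=p_0\gamma_\tau/\gamma_1$ on $[\tau,2\tau)$.

For $t<64$, set $(f_t,b_t)=(1/2,0)$. Each *block* $[\tau,2\tau)$, with $\tau=64,128,\dots$, has its own parameters
$$L=4^h\le\tau/8\quad(h\in\mathbb N),\qquad0\le\kappa\le1/L.$$
It consists of three phases:
$$(f_t,b_t)=\begin{cases}(1,\kappa),&\tau\le t<\tau+L,\\(2,0),&\tau+L\le t<\tau+L+h,\\(1/2,0),&\tau+L+h\le t<2\tau.\end{cases}$$
Thus $y$ integrates $p+u$, is amplified by $\sqrt L$, and then decays. The matrices $A_t$, $A_t^{-1}$ and $B_t$ are bounded.

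Write $\varphi(k,t)=f_{k-1}\cdots f_t$ and, within a block, $g_k=\varphi(k,\tau)$. Summing geometric series gives
$$g_k\le\sqrt L,\qquad\sum_{k=\tau}^{2\tau-1}g_k\le4L,\qquad\sum_{k=\tau}^{2\tau-1}g_k^2\le3L,\qquad g_{2\tau}=2^{L+2h-\tau}\le2^{-\tau/2}.\tag{6}$$

Let $\bar\mu$ be the policy with $u_t=-p_t$ when $b_t\ne0$ and $u_t=0$ otherwise. Its closed-loop matrix is $\operatorname{diag}(a_t,f_t)$. By (6), $\varphi(t,0)$ decays exponentially, whereas $\gamma_t$ decays at most polynomially. Hence $\bar\mu$ is asymptotically stabilizing, and the plant is asymptotically controllable at rate $O(\gamma_t)$.

Let $\mu^0$ be the policy $u=0$. Its free response from $x_0=(1,0)$ is nonnegative and satisfies, in every block,
$$y_{\tau+L+h}\ge\kappa L^{3/2}\gamma_\tau/\gamma_1.\tag{7}$$
These peaks need not tend to zero. However, a peak is brief, while preventing it takes effort throughout the first phase. Section 3.3 shows that the benchmark gains little by making this effort.

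In Sections 3.1 and 3.2, Assumption 2.3 holds and $\rho$ is a subcubic regret bound for $\mu$. The letter $C$ denotes constants that depend only on $\underline M$, $\overline M$, the sequence $\rho$ and, in Section 3.2, $\Lambda$. They do not depend on the plant or its dimension.

### 3.1 General Stage Costs

The first lemma concerns trajectories produced from rest by the input alone. Once the policy takes over, such a trajectory must decay. Otherwise the adversary could amplify it, and a competitor could profit by subtracting it.

**Lemma 3.2.** Suppose that $D\eta=0$ and that $\eta$ follows $\mu$ on $[k,T]$. Then
$$|\eta|_{[k+l,T]}\le C\sqrt{\rho_T/l^3}\;|\eta|_T\qquad(1\le l\le T-k).$$

*Proof.* Let $N=|\eta|_T$ and $H=\max_{1\le l\le T-k}l^{3/2}|\eta|_{[k+l,T]}$. We may assume $H>0$. Fix $l$ attaining the maximum.

The interval $I=[k+\lceil l/2\rceil,k+l]$ has at least $l/2$ elements, and $|\eta|_I\le H(l/2)^{-3/2}$. Let $\chi$ be a ramp for $\eta$ on $I$, and put
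$$S=\frac{l^3}{8H},\qquad s=S\chi.$$
Then $d_T(s\eta)\le1$. Since $s=S$ on $[k+l,T]$,
$$J_T(s\eta)\ge\underline MS^2H^2/l^3=\underline MSH/8.\tag{8}$$

We now remove $s\eta$ in thin layers. Let $q=\lceil SN/\sqrt{\rho_T}\rceil$, $\lambda=S/q$, and $s^i=(s-i\lambda)_+$ for $0\le i\le q$. Each $s^i$ vanishes on $[0,k]$, so $s^i\eta$ follows $\mu$ on $[0,T]$. The increments of $s^i$ lie between zero and those of $s$, so $d_T(s^i\eta)\le1$ by (4).

Because $D\eta=0$, the competitor $(s^i-\lambda)\eta$ has the same residual as $s^i\eta$. At times when $s_t^i\ge\lambda$, it equals $s_t^{i+1}\eta_t$. At all other times its norm is at most $\lambda\|\eta_t\|$. For $i<q$, (2) and $\lambda N\le\sqrt{\rho_T}$ therefore give
$$J_T(s^i\eta)\le J_T(s^{i+1}\eta)+\overline M\lambda^2N^2+\rho_T\le J_T(s^{i+1}\eta)+(\overline M+1)\rho_T.$$
Sum over $i$, and use $s^q=0$ and (8):
$$\underline MSH/8\le(\overline M+1)\rho_Tq.$$
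If $SN\ge\sqrt{\rho_T}$, then $q\le2SN/\sqrt{\rho_T}$, and so $H\le CN\sqrt{\rho_T}$. If $SN<\sqrt{\rho_T}$, then directly $H/8=SH^2/l^3\le SN^2\le N\sqrt{\rho_T}$. ∎

Next we compare the free closed-loop response with an arbitrary undisturbed trajectory $\psi$ from the same initial state. The size of $\psi$ at time $T\ge1$ is measured by
$$\beta_T=\Big(\frac1T|\psi|_T^2+\max_{T/2\le t\le T}\|\psi_t\|^2\Big)^{1/2}.$$
For $0\le a<1/2$, if $\|\psi_t\|$ is $O(t^{-a})$ or $o(t^{-a})$, then so is $\beta_t$.

**Lemma 3.3.** Let $\psi$ be undisturbed and $\phi=\Pi\psi$.

(i) $|\phi|_T\le C|\psi|_T$ for all $T$.

(ii) For every integer $\ell$ with $\rho_T^{1/3}\le\ell\le T/4$, there is a sequence $\eta$ with
$$D\eta=0,\qquad|\eta|_T\le C\sqrt\ell\,\beta_T,\qquad\|\phi_T-\eta_T\|\le C\big(1+\sqrt{\rho_T}/\ell\big)\beta_T.$$

*Proof.* For an integer $L$ with $\rho_T^{1/3}\le L\le T/4$, let $\chi^L$ be a ramp for $\psi$ on $(T-2L,T-L]$. Define
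$$\nu=\phi-\psi,\qquad\nu^L=\Pi(\chi^L\psi)-\chi^L\psi.\tag{9}$$
Both have zero residual. The sequence $\nu+\psi$ follows $\mu$ everywhere, and $\nu^L+\psi$ follows $\mu$ on $[T-L,T]$. By (3), Lemma 2.5 and $\rho_T\le L^3$,
$$|\nu^L|_T\le C|\psi|_{(T-2L,T]}\le C\sqrt L\,\beta_T.\tag{10}$$

(i) Let $T_*\ge40$ be so large that $L=\lfloor T/4\rfloor$ is allowed for all $T\ge T_*$. Apply Lemma 3.2 to $\nu-\nu^L$, with $k=T-L$ and $l=\lfloor0.9T\rfloor-k\ge T/10$. Together with (10), this gives
$$|\nu|_{(0.9T,T]}^2\le C|\psi|_{(T/2,T]}^2+C_1T^{\alpha-3}|\nu|_T^2\qquad(T\ge T_*),\tag{11}$$
with constants independent of $T_*$. Enlarge $T_*$ so that $C_1T_*^{\alpha-3}/(1-0.9^{3-\alpha})\le1/2$.

For $T\ge T_*$, let $T_0=T$ and $T_{j+1}=\lfloor0.9T_j\rfloor$. Sum (11) over the horizons $T_j\ge T_*$. Since $0.9^7<1/2$, each time belongs to at most seven of the intervals $(T_j/2,T_j]$. Hence
$$|\nu|_T^2\le|\nu|_{T_*}^2+7C|\psi|_T^2+\tfrac12|\nu|_T^2.$$
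For horizons $t\le T_*$, (3) and $d_t(\psi)=\|x_0\|\le|\psi|_t$ give $|\nu|_t\le C|\psi|_t$. These two estimates prove (i).

(ii) Let $L_j=2^j\ell$ for $0\le j\le r$, where $T/8<L_r\le T/4$. Put $\eta^j=\nu^{L_j}$ for $j\le r$, and $\eta^{r+1}=\nu$. By (10) and (i),
$$|\eta^{j+1}-\eta^j|_T\le C\sqrt{L_j}\,\beta_T\qquad(0\le j\le r).$$
This difference has zero residual and follows $\mu$ on $[T-L_j,T]$. Lemma 3.2, with $l=L_j$, yields
$$\|\eta_T^{j+1}-\eta_T^j\|\le C\sqrt{\rho_T}\,\beta_T/L_j.$$
Summing over $j$ gives $\|\nu_T-\eta_T^0\|\le C\sqrt{\rho_T}\,\beta_T/\ell$. Since $\phi_T=\nu_T+\psi_T$ and $\|\psi_T\|\le\beta_T$, we may take $\eta=\eta^0$. ∎

**Theorem 3.4.** Let Assumption 2.3 hold and let $\rho$ be a subcubic regret bound for $\mu$. For every undisturbed $\psi$, the free response $\phi=\Pi\psi$ satisfies
$$\|\phi_T\|\le C\rho_T^{1/6}\beta_T\qquad(T\ge1).\tag{12}$$
In particular, if the plant is asymptotically controllable at rate $o(t^{-1/6})$, linear regret implies asymptotic stability.

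*Proof.* For large $T$, apply Lemma 3.3(ii) with $\ell=\lceil\rho_T^{1/3}\rceil$ and use $\|\eta_T\|\le|\eta|_T$. For the finitely many remaining $T$, use Lemma 3.3(i). This proves (12).

Under the last hypothesis, every $x_0$ admits a trajectory with $\beta_T=o(T^{-1/6})$. With linear regret, (12) gives $\Phi(T,0)\to0$.

Now let $t_0\ge1$. The disturbance $w_{t_0-1}$ can produce any state in the unit ball at time $t_0$ from rest, and $c_t(0)=0$. The problem started at $t_0$ therefore has the regret bound $\rho_{T+t_0}$. The same argument gives $\Phi(T,t_0)\to0$. ∎

**Remark 3.1.** Under asymptotic controllability alone, Lemma 3.3(i) gives $T^{-1}\sum_{t\le T}\|\Phi(t,0)\|^2\to0$, and hence $\liminf_t\|\Phi(t,0)\|=0$. The non-chaoticity and invertibility assumptions of Karapetyan et al. (2023) then give asymptotic stability. Under Assumption 2.3, one may thus weaken exponential stabilizability to asymptotic controllability in their theorem, or drop non-chaoticity. Section 3.3 shows that, for general costs, one cannot do both.

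### 3.2 Smooth Stage Costs

For a smooth cost, a nearly optimal trajectory is nearly stationary. Comparing stationarity at the horizons $T-1$ and $T$ isolates the last stage and improves (12).

**Theorem 3.5.** Let Assumptions 2.3 and 2.4 hold and let $\rho$ be a subcubic regret bound for $\mu$. For every undisturbed $\psi$, the free response $\phi=\Pi\psi$ satisfies
$$\|\phi_T\|\le C\big(1+\rho_T^{3/10}T^{-2/5}\big)\beta_T\qquad(T\ge1).\tag{13}$$
In particular, if the plant is asymptotically controllable, regret $O(T^{4/3})$ implies asymptotic stability.

*Proof.* By Lemma 3.3(i), we may assume that $T$ is large and $\beta_T>0$. Let $\chi$ be a ramp for $\phi$ on $[1,T]$. Lemmas 2.5 and 3.3(i) give $d_T(\chi\phi)\le C_2\beta_T/T$ for a constant $C_2>0$. Put $S=T/(C_2\beta_T)$.

We have $c_T(0)=0$ and $\nabla c_T(0)=0$. By the mean value theorem, there is $\theta\in(0,1)$ such that $v=\nabla c_T(\theta S\phi_T)$ satisfies
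$$\langle v,\phi_T\rangle=\frac{c_T(S\phi_T)}S\ge\underline MS\|\phi_T\|^2,\qquad\|v\|\le\Lambda S\|\phi_T\|.\tag{14}$$
The sequence $z=\theta S\chi\phi$ follows $\mu$, has $d_T(z)\le1$, and has $\nabla c_T(z_T)=v$.

Let $\ell=\lceil\rho_T^{1/5}T^{2/5}\rceil$. Since $\rho_T=o(T^3)$, we have $\rho_T^{1/3}\le\ell\le T/4$ for large $T$. Take $\eta$ from Lemma 3.3(ii), and put $\Gamma_t=\sum_{i\le t}\langle\nabla c_i(z_i),\eta_i\rangle$. For every real $\lambda$ and every $t\le T$, (2) and smoothness give
$$-\rho_T\le J_t(z+\lambda\eta)-J_t(z)\le\lambda\Gamma_t+\tfrac12\Lambda\lambda^2|\eta|_T^2.$$
Hence $\Gamma_t^2\le2\Lambda\rho_T|\eta|_T^2$, and
$$|\langle v,\eta_T\rangle|=|\Gamma_T-\Gamma_{T-1}|\le C\sqrt{\rho_T\ell}\,\beta_T.$$
Insert $\phi_T=(\phi_T-\eta_T)+\eta_T$ into the inner product in (14) and divide by $S$:
$$\|\phi_T\|^2\le C\|\phi_T\|\Big(1+\frac{\sqrt{\rho_T}}\ell\Big)\beta_T+C\frac{\sqrt{\rho_T\ell}}T\beta_T^2.$$
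With $G=\rho_T^{3/10}T^{-2/5}$, we have $\sqrt{\rho_T}/\ell\le G$ and $\sqrt{\rho_T\ell}/T\le\sqrt2\,G^2$. Solving the quadratic inequality gives (13).

If $\rho_T=O(T^{4/3})$, then $G$ is bounded, so $\beta_T\to0$ forces $\phi_T\to0$. Other initial times are treated as in Theorem 3.4. ∎

**Remark 3.2.** A stabilizing policy with bounded gains itself shows that the plant is asymptotically controllable. Under Assumptions 2.3 and 2.4, a policy with bounded gains and regret $O(T^{4/3})$ is therefore stabilizing if and only if the plant is asymptotically controllable.

### 3.3 Sharpness

We return to Example 3.1 and bound what a competitor can save on the $y$-component of the cost.

**Lemma 3.6.** Run $\mu^0$ on (5) with $\|x_0\|\le1$ and $\|w_t\|\le1$ for all $t$, giving the state $(p,y)$. Let $(p,y')$ be the state produced by an arbitrary input $u$ with the same $x_0$ and $w$. Then, for all $T$,
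$$\sum_{k\le T}\big(y_k^2-(y'_k)^2\big)\le2\sum_{t\le T}\xi_t|u_t|,\qquad\text{where }\ \xi_t=b_t\sum_{k>t}\varphi(k,t+1)|y_k|.$$
For $t$ in the first phase of a block,
$$\xi_t\le\kappa L^2(24+3\kappa P),\qquad\text{where }\ P=\max_{\tau\le k<\tau+L}|p_k|\le\min\{2\tau,\ |p_t|+L\}.\tag{15}$$
At all other times, $\xi_t=0$.

*Proof.* The first inequality follows from $y_k^2-(y_k')^2\le2|y_k||y'_k-y_k|$ and $y'_k-y_k=\sum_{t<k}\varphi(k,t+1)b_tu_t$. The bounds on $P$ hold because $|p_k|\le k+1$ and $a_k=1$ in the first phase.

We claim that in each block
$$|y_k|\le Yg_k+2\quad(\tau\le k\le2\tau),\qquad\text{where }\ Y=5L+\kappa LP\le3\tau.\tag{16}$$
Suppose that $|y_\tau|\le3$, which is true for $\tau=64$. Up to time $\tau+L$ we have $|y_k|+1\le4+L+\kappa LP\le Y$. In the second phase, $|y_{k+1}|+1\le2(|y_k|+1)$. In the third, $|y_{k+1}|-2\le(|y_k|-2)/2$. This proves (16) for the block. It also gives $|y_{2\tau}|\le3\tau2^{-\tau/2}+2\le3$, so the claim follows by induction.

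By (6) and (16),
$$\sum_{k=\tau}^{2\tau-1}g_k|y_k|\le3LY+8L\le23L^2+3\kappa L^2P\le2\tau^2.$$
For $t$ in the first phase and $k>t$, we have $\varphi(k,t+1)=\varphi(k,\tau)$. A later block starting at $\tau'$ has $\varphi(\tau',\tau)\le2^{-\tau'/4}$ by (6). All later blocks together therefore contribute at most
$$\sum_{\tau'=128,256,\dots}2(\tau')^2\,2^{-\tau'/4}<1$$
to the sum in $\xi_t$. This proves (15). ∎

**Theorem 3.7.** Let $\gamma$ be as in Example 3.1, and let $\rho$ be an unbounded subcubic sequence with $\rho_{2T}=O(\rho_T)$. For each cost below, the parameters of (5) can be chosen so that $\mu^0$ and its transition matrix have the stated properties.

(i) For the convex cost $c=y^2+(|p|+|u|)^2$,
$$\mathcal R_T(\mu^0)\le338\rho_T\ \text{ for all }T,\qquad\limsup_{T\to\infty}\frac{\|\Phi(T,0)\|}{\rho_T^{1/6}\gamma_T}>0.$$

(ii) For the quadratic cost $c=p^2+y^2+u^2$,
$$\mathcal R_T(\mu^0)\le1800\rho_T\ \text{ for all }T,\qquad\limsup_{T\to\infty}\frac{\|\Phi(T,0)\|}{(1+\rho_T^{3/10}T^{-2/5})\gamma_T}>0.$$

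*Proof.* Select *active* blocks starting at $\tau_1<\tau_2<\cdots$, with $\rho_{\tau_{j+1}}\ge2\rho_{\tau_j}$. Then $\sum_{\tau_j\le T}\rho_{\tau_j}\le2\rho_T$. In all other blocks take $L=1$ and $\kappa=0$. Since $\rho$ is subcubic, the choices below satisfy $L\le\tau/8$ if $\tau_1$ is large enough.

(i) In an active block, let $L$ be the largest power of four not exceeding $\rho_\tau^{1/3}$, and let $\kappa=1/(2L)$. In its first phase, (15) gives
$$\xi_t\le12L+\tfrac34P\le13L+|p_t|.$$
By Lemma 3.6, the saving of any competitor is at most
$$\sum_{t\le T}\big(2\xi_t|u_t|-2|p_t||u_t|-u_t^2\big)\le\sum_{t\le T}(\xi_t-|p_t|)_+^2.$$
An active block contributes at most $169L^3\le169\rho_\tau$, and the other blocks contribute nothing. This proves the regret bound. In (7) we have $\kappa L^{3/2}\ge\rho_\tau^{1/6}/4$. The peak occurs at a time $T\in[\tau,2\tau)$, where $\rho_T=O(\rho_\tau)$ and $\gamma_T\le\gamma_\tau$. This gives the lower bound.

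(ii) In an active block, let $L$ be the largest power of four not exceeding $(\rho_\tau\tau^2)^{1/5}$, and let $\kappa=1/\tau$. By (15), $\xi_t\le30L^2/\tau$ in its first phase. The saving of any competitor is at most
$$\sum_{t\le T}\big(2\xi_t|u_t|-u_t^2\big)\le\sum_{t\le T}\xi_t^2.$$
An active block contributes at most $900L^5/\tau^2\le900\rho_\tau$. In (7) we now have $\kappa L^{3/2}\ge\rho_\tau^{3/10}\tau^{-2/5}/8$. The $p$-component also gives $\|\Phi(T,0)\|\ge\gamma_T/\gamma_1$. The lower bound follows as in (i). ∎

For $\gamma_t=t^{-a}$ with $0<a<1/2$, the free trajectories of $\bar\mu$ have $\beta_T=O(\gamma_T)$. Both (12) and (13) are thus attained, up to a constant factor, along a subsequence.

**Corollary 3.8.** Let $\omega_T\to\infty$. There is a plant of the form (5), asymptotically stabilizable with bounded gains, on which $\mu^0$ has regret $O(T^{4/3}\omega_T)$ for the cost $\|x\|^2+u^2$ and has an unbounded free response.

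*Proof.* We may assume $\omega_T\ge1$. Replace $\omega_T$ by $\inf_{k\ge1}\omega_k\max\{1,T/k\}$. The new sequence is no larger than the old one, is nondecreasing, and tends to infinity. It also satisfies $\omega_{2T}\le2\omega_T$ and $\omega_T=O(T)$. Apply Theorem 3.7(ii) with $\rho_T=1+T^{4/3}\omega_T$ and $\gamma_t=\omega_t^{-1/10}$. Along a subsequence, $\|\Phi(T,0)\|$ is at least a positive multiple of $\omega_T^{1/5}$. ∎

**Remark 3.3.** Each counterexample concerns one fixed stage cost. If a single bounded gain sequence has linear regret for *all* costs with given quadratic bounds, then it has linear regret for a quadratic cost, and Theorem 3.5 applies.

## 4. An Example at the Critical Rate

Consider (5) with $\gamma_t=t^{-1/6}$ and the cost $c=y^2+(|p|+|u|)^2$. In every block, let $L$ be the largest power of four not exceeding $\tau^{1/3}$, and let $\kappa=1/(2L)$. This plant is asymptotically controllable at rate $O(t^{-1/6})$. Its instability under linear regret is not peculiar to $\mu^0$.

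**Theorem 4.1.** For this plant and cost, the following hold.

(i) The policy $\mu^0$ satisfies $\mathcal R_T(\mu^0)\le338T$ for all $T\ge1$.

(ii) No linear state feedback with regret $o(T^{7/3})$ is asymptotically stabilizing, whether or not its gains are bounded.

(iii) The asymptotically stabilizing policy $\bar\mu$ has regret $O(T^{7/3})$.

*Proof.* (i) This is the construction of Theorem 3.7(i) with $\rho_T=\max\{1,T\}$ and all blocks active.

(ii) Let $\mu$ have regret $o(T^{7/3})$, and put $\rho_T=1+338T+\max_{t\le T}\mathcal R_t(\mu)$. Then $\rho_T=o(T^{7/3})$, and $\rho$ is a subcubic regret bound for both $\mu$ and $\mu^0$. Since $\|z\|^2\le c(z)\le2\|z\|^2$, Assumption 2.3 holds for both policies. Let $\Pi$ refer to $\mu$.

Two sequences $z,z'$ with the same residual have the same $p$-component. For fixed $p$, the function $c-y^2-u^2$ is convex in $(y,u)$. Hence
$$J_T\Big(\frac{z+z'}2\Big)\le\frac{J_T(z)+J_T(z')}2-\frac14|z-z'|_T^2.$$
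If both sequences are within $\rho_T$ of the benchmark cost, it follows that $|z-z'|_T\le2\sqrt{\rho_T}$. By scaling,
$$|\Pi z-z|_T\le2\sqrt{\rho_T}\,d_T(z)\qquad\text{whenever }z\text{ follows }\mu^0.\tag{17}$$

Let $\psi$ be the free response of $\mu^0$ from $(1,0)$. By (7), its $y$-component is at least $1/4$ at some time in every block. Lemma 3.3(i), applied to $\mu^0$ with the trajectory of $\bar\mu$ for comparison, gives $|\psi|_T=O(T^{1/3})$.

Let $\phi=\Pi\psi$, and define $\nu$ and $\nu^\ell$ by (9) with ramp length $\ell=\lfloor T/4\rfloor$. Lemma 3.3(i), now applied to $\mu$, gives $|\nu|_T=O(T^{1/3})$. The sequence $\chi^\ell\psi$ follows $\mu^0$, so (17) and Lemma 2.5 give
$$|\nu^\ell|_T\le2\sqrt{\rho_T}\,\ell^{-3/2}|\psi|_T=O\big(\sqrt{\rho_T}\,T^{-7/6}\big)=o(1).$$
By Lemma 3.2,
$$\|\nu_T-\nu_T^\ell\|\le C\sqrt{\rho_T}\,\ell^{-3/2}\big(|\nu|_T+|\nu^\ell|_T\big)=O\big(\sqrt{\rho_T}\,T^{-7/6}\big)=o(1).$$
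Thus $\phi_T-\psi_T\to0$. The free response of $\mu$ inherits the peaks of $\psi$ and does not converge to zero.

(iii) Every competitor pays at least $\sum_{t\le T}p_t^2$. If $\bar y$ denotes the $y$-component under $\bar\mu$, the regret is therefore at most
$$\sum_{t\le T}\bar y_t^2+3\sum_{t\le T,\ b_t\ne0}p_t^2.$$
The sequence $\bar y$ evolves as $y$ does when $\kappa=0$, so (16) gives $|\bar y_k|\le5Lg_k+2$. By (6) and $P\le2\tau$, a block contributes at most $150L^3+8\tau+12L\tau^2=O(\tau^{7/3})$. Times before $64$ contribute a constant. Summing over the blocks with $\tau\le T$ completes the proof. ∎

## 5. Conclusions

For linear state feedback with quadratically bounded costs, and with bounded gains or a penalized input, regret can certify stability even when the benchmark cost grows much faster than the regret. For smooth costs, asymptotic controllability is enough up to regret $O(T^{4/3})$, and no further. For general costs, linear regret certifies stability on plants that are asymptotically controllable at rate $o(t^{-1/6})$, while at rate $O(t^{-1/6})$ it can rule stability out. The proofs use linearity of the policy and a regret bound at every horizon. The corresponding thresholds for adaptive or horizon-dependent policies are not addressed here.
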